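# On the Actionability of Noisy Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Barocas, Kleinberg and Levy showed that knowing an individual's outcome is almost never the best basis for choosing an intervention. The measurements that do better are exact functions of the individual's latent states. We determine how large the improvement can be when the states are independent and each is read through an imperfect test.

Suppose the states are fair bits, each is misread with probability $\eta$, and actions are free. If perfect outcome prediction has action value at most $\tau$, then the largest possible action value of any set of measurements is $\tau^{\eta/(1-\eta)+o(1)}$. The upper bound holds for every Boolean outcome, and monotone threshold formulas attain it. Measurements can be almost perfectly actionable up to the error rate $\ln\ln(1/\tau)/(4\ln(1/\tau))$ and are asymptotically worthless beyond it; the constant $4$ is sharp. At a fixed error rate, $B$ measurements come within $2^{-(\alpha+o(1))B}$ of an unlimited budget, however many states there are, and we find the optimal $\alpha$. We obtain the exact exponents for every failure rate, every imperfect finite test and every fixed action cost.

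## 1 Introduction

An institution that predicts an outcome usually hopes to change it. Consider a college that can offer a struggling student one of hundreds of forms of support. A forecast that the student will drop out says little about which one to offer. The college would rather know which single obstacle stands between this student and a degree.

Liu et al. (2023) formalized this distinction through the *action value* of a measurement. They proved that, unless one action helps everyone, the outcome has lower action value than a suitable *pivotal* measurement, which reports whether a given action would change the outcome. They also proved a version for measurement sets. Their general model allows random measurements, but these theorems let the planner evaluate any Boolean function of the true states.

The college has only fallible evidence about each obstacle, such as a placement test or a survey response. Whether one obstacle is pivotal depends on many others, so the errors can accumulate. We ask how far outcome prediction can be improved upon when measurements must be computed from such evidence, and how many measurements are worth making.

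The main contributions are matching upper bounds and examples for both questions. For fair states misread with probability $\eta$, and $\rho=1-2\eta$, the answers are as follows, up to $o(1)$ in the exponents of $\tau$ and $2^{-B}$.

| | Free actions | Fixed cost $0<c<1-\eta$ |
|---|---|---|
| Largest action value, if no single action helps more than a fraction $\tau$ | $\tau^{(1-\rho)/(1+\rho)}$ | $\tau^{(1-\rho^2)/\rho^2}$ |
| Largest loss from having only $B$ measurements | $2^{-B(1-\rho^2)/(2+2\rho^2)}$ | $2^{-B(1-\rho^2)/\rho^2}$ |

We set up the model for general tests in Section 2. The example in Section 3 shows that without noise every entry of the table is $1-c$. In Section 4 we prove the bounds, locate the critical error rate, and show that under noise the outcome can be an irreplaceable member of a measurement set. Section 5 discusses earlier work, especially that of Bogdanov and Mossel (2011), where the exponent $\eta/(1-\eta)$ arises in an agreement problem.

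## 2 Model

We use the Boolean model of Liu et al. (2023), with independent states and a layer of readings between states and measurements.

- *States.* The latent states $X_1,\dots,X_s$ are i.i.d. Bernoulli$(1-p)$, with $0<p<1$.
- *Outcome.* The outcome $Y=Y(X)$ is a Boolean function known to the planner.
- *Readings.* A *test* produces a finite-valued reading $Z_i$ of each state. The pairs $(X_i,Z_i)$ are i.i.d. We define $\rho\ge0$ by $\rho^2=\operatorname{Var}(\mathbb E[X_1\mid Z_1])/\operatorname{Var}(X_1)$ and assume $0<\rho<1$, so the test is neither useless nor perfect.
- *Measurements.* A measurement is any Boolean function of $Z=(Z_1,\dots,Z_s)$.
- *Actions.* The planner does nothing, or takes one action $[X_i\leftarrow x]$ at cost $c\in[0,1)$. The outcome after action $a$ is $Y^a$.

The *symmetric test* has $p=1/2$ and flips each state with probability $\eta\in(0,1/2)$, so $\rho=1-2\eta$.

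An action has no effect if the state already has the desired value. No action based on readings is therefore profitable once $c$ reaches
$$\bar c:=\max_{x,z}\mathbb P(X_1=x\mid Z_1=z).$$
For the symmetric test, $\bar c=1-\eta$.

### 2.1 Intervention task and action value

The value of a policy is $\mathbb E[Y^a]-\mathbb E[Y]$ minus its expected cost. Let $V_B$ be the largest action value of $B$ measurements. Equivalently, it is the best value of a policy $a(Z)$ that makes at most $2^B$ distinct choices. Let $V_\infty$ be the best value of any policy $a(Z)$.

The benchmark is perfect outcome prediction. Its action value is
$$V^{\rm act}(Y)=\max\{0,\ \tau(Y)-c\,\mathbb P(Y=0)\},\qquad \tau(Y):=\max_a\mathbb P(Y=0,\ Y^a=1).$$
In particular, $V^{\rm act}(Y)=\tau(Y)$ when actions are free. We study
$$\Phi(\tau):=\sup_{\tau(Y)\le\tau}V_\infty,\qquad \Delta(B):=\sup\,(V_\infty-V_B).$$
Both suprema range over all $s$ and all Boolean outcomes.

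### 2.2 Three exponents of a test

Let $R$ be the compact set of $(u,v)\in[0,1]^2$ such that
$$\mathbb E[g(Z_1)^u h(X_1)^v]\le(\mathbb E g)^u(\mathbb E h)^v\quad\text{for all positive }g,h.\tag{1}$$
This is the hypercontractivity ribbon of the test. For a law $\nu$ on readings, put $\nu'(x)=\sum_z\nu(z)\,\mathbb P(X_1=x\mid Z_1=z)$. With $D$ denoting relative entropy, define
$$\sigma=\sup_{\nu\ne P_{Z_1}}\frac{D(\nu'\|P_{X_1})}{D(\nu\|P_{Z_1})}.$$

We use two results of Ahlswede and Gács (1976); see also Anantharam et al. (2013, Theorems 1 and 3).

- **(R1)** If $(u,v)\in R$, then (1) also holds for functions $g(Z)$, $h(X)$ of any number of i.i.d. pairs.
- **(R2)** We have $\rho^2\le\sigma<1$, and $\sigma v\le1-u$ on $R$. There are points of $R$ tending to $(1,0)$ along which $v/(1-u)\to1/\sigma$.

Our exponents are
$$\alpha=\max_{(u,v)\in R,\ v\le1/2}(u+v-1),\qquad \beta=\max_{(u,v)\in R,\ v\le u}(u+v-1),\qquad \gamma=\frac1\sigma-1.$$
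By (R2), all three are positive, $u<1$ at every point of $R$ with $u+v>1$, and hence $\beta<1$.

For the symmetric test, the two-function hypercontractivity theorem (Bonami, 1970; O'Donnell, 2014) gives $R=\{(u,v):(1-u)(1-v)\ge\rho^2uv\}$. The two maxima are attained at $(\frac1{1+\rho^2},\frac12)$ and $(\frac1{1+\rho},\frac1{1+\rho})$, and
$$\alpha=\frac{1-\rho^2}{2(1+\rho^2)},\qquad\beta=\frac{1-\rho}{1+\rho}=\frac{\eta}{1-\eta},\qquad\gamma=\frac{1-\rho^2}{\rho^2}.$$

## 3 Illustrative example with blocks of latent states

Suppose there are $k=\lfloor2^w/\sqrt w\rfloor$ routes to success, each requiring its own block of $w$ fair states to equal $1$. This is the tribes function of Ben-Or and Linial (1985). As $w\to\infty$, we have $\mathbb P(Y=1)\to0$ and $\tau(Y)=(1-o(1))2^{-w}$.

**Exact readings.** With probability at least $1-\exp(-kw2^{-w})\to1$, some block has exactly one failed state. The planner can repair it, so $V_\infty\to1-c$. Each action helps a fraction at most $2^{-w}$, so $V_B\le2^{B-w}$. Without noise, then, $\Phi(\tau)=\Delta(B)=1-c$ for every $\tau>0$ and every $B$.

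**Noisy readings.** An action helps only if its block has one particular configuration. Under the symmetric test, every configuration has posterior probability at most $(1-\eta)^w$. Hence $V_\infty\le(1-\eta)^w$, which vanishes once $\eta\gg1/\ln(1/\tau)$.

We will see that such a collapse occurs for every outcome. We will also see that this example is not the most robust one: others have a smaller exponent and tolerate an error rate larger by a factor of order $\ln\ln(1/\tau)$.

## 4 Main results: Boolean outcome functions

We first bound the value of acting on a given set of states, and then construct outcomes that meet the bound. Unless stated otherwise, $C$ denotes a constant depending only on $p$ and the integer $m$ below.

### 4.1 Limits on acting from readings

The expected number of pivotal states can be arbitrarily large. The next lemma replaces their indicators by functions whose total second moment does not grow with $s$.

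**Lemma 4.1 (Smoothing the effects of actions).** *Let $m\ge1$ be an integer and $\delta\in(0,1)$. There are functions $h_i:\{0,1\}^s\to[0,1]$ and $e(Z)\ge0$ such that every action $a$ on state $i$ satisfies*
$$\mathbb E[Y^a-Y\mid Z]\le2^m\,\mathbb E[h_i(X)\mid Z]+e(Z).$$
*With $\xi_i=\mathbb E h_i^2$, we have*
$$\mathbb E h_i\le C\tau(Y),\qquad\sum_i\xi_i\le\frac C\delta,\qquad\mathbb E e\le\frac{C\delta^m}{(1-\rho)^{m+1/2}}.$$
*Moreover, $\xi_i=\xi_j$ if some permutation of the states preserves $Y$ and sends $i$ to $j$.*

*Proof.* Let $D_i=Y^{[X_i\leftarrow1]}-Y^{[X_i\leftarrow0]}$. The two actions on state $i$ change the outcome by $\mathbf 1\{X_i=0\}D_i$ and $-\mathbf 1\{X_i=1\}D_i$. The states are independent given $Z$, and $D_i$ does not depend on $X_i$. Either action therefore has conditional gain at most $|\mathbb E[D_i\mid Z]|$. Also, $p\,\mathbb P(D_i=1)$ and $(1-p)\mathbb P(D_i=-1)$ are at most $\tau(Y)$, so $\mathbb E|D_i|\le C\tau(Y)$.

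Let $T$ be the operator that averages over resampling each state independently with probability $\delta$. Put
$$H=\mathrm{Id}-(\mathrm{Id}-T)^m,\qquad h_i=2^{-m}|HD_i|,\qquad e(Z)^2=\sum_i\mathbb E[(\mathrm{Id}-T)^mD_i\mid Z]^2.$$
The gain bound follows from the triangle inequality, and the symmetry claim is immediate. By the binomial expansion, $H$ has norm at most $2^m$ on both $L^1$ and $L^\infty$. Thus $h_i\le1$ and $\mathbb Eh_i\le C\tau(Y)$.

Expand $Y=\sum_S\widehat Y(S)\chi_S$ in the orthonormal basis $\chi_S=\prod_{i\in S}(X_i-1+p)/\sqrt{p(1-p)}$. Then $\sum_S\widehat Y(S)^2\le1$ and
$$D_i=\frac1{\sqrt{p(1-p)}}\sum_{S\ni i}\widehat Y(S)\chi_{S\setminus i}.$$
On degree $j$, the operator $H$ multiplies by a number in $[0,m(1-\delta)^j]$. Hence
$$\sum_i\xi_i\le C\sup_{j\ge0}\,(j+1)(1-\delta)^{2j}\le C/\delta.$$
On degree $j$, the operator $(\mathrm{Id}-T)^m$ multiplies by a number in $[0,(\delta j)^m]$. The functions $\mathbb E[\chi_S\mid Z]$ are orthogonal, with squared norms $\rho^{2|S|}$. Using $\rho\le \exp(-(1-\rho))$, we get
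$$\mathbb Ee^2\le C\sup_{j\ge1}\,(j+1)(\delta j)^{2m}\rho^{2j}\le C\delta^{2m}(1-\rho)^{-2m-1}.\qquad\square$$

**Proposition 4.2 (Value of acting on a set of states).** *Let $(u,v)\in R$ with $u+v>1$, and put*
$$(\theta,\omega)=\begin{cases}(u+v-1,\ 1-u)&\text{if }c=0,\\[2pt] \big(\frac{u+v-1}{1-u},\ 1\big)&\text{if }c>0.\end{cases}$$
*Any policy $a(Z)$ that acts only on states in a set $I$ has value at most*
$$C\,\Lambda^\theta\Big(\sum_{i\in I}\xi_i\Big)^\omega+\mathbb Ee.$$
*We may take $\Lambda=\tau(Y)$ if $v\le u$, and $\Lambda=\max_{i\in I}\xi_i$ if $v\le1/2$. When $c>0$, the constant also depends on $c$ and $u$.*

*Proof.* Let $Q_i$ be the event that the policy acts on state $i$. Put $\mu_i=\mathbb P(Q_i)$ and $\mu=\sum_i\mu_i\le1$. By (R1), extended to nonnegative functions by continuity,
$$\mathbb E[\mathbf 1_{Q_i}h_i]\le\mu_i^u\,(\mathbb Eh_i^{1/v})^v.$$
We claim that
$$(\mathbb Eh_i^{1/v})^v\le C\Lambda^{u+v-1}\xi_i^{1-u}.\tag{2}$$

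If $v\le u$, put $t=(u+v-1)/v\in[0,1]$. Then $1/v\ge t+2(1-t)$. Since $h_i\le1$, Hölder's inequality gives $\mathbb Eh_i^{1/v}\le(\mathbb Eh_i)^t\xi_i^{1-t}$, which implies (2) with $\Lambda=\tau(Y)$. If $v\le1/2$, the left side of (2) is at most $\xi_i^v=\xi_i^{u+v-1}\xi_i^{1-u}$, which implies (2) with the other choice of $\Lambda$.

Now sum over $i$, using Lemma 4.1 and Hölder's inequality. The value of the policy is at most
$$K\mu^u-c\mu+\mathbb Ee,\qquad K=C\Lambda^{u+v-1}\Big(\sum_{i\in I}\xi_i\Big)^{1-u}.$$
If $c=0$, use $\mu\le1$. If $c>0$, then $K\mu^u-c\mu$ is positive only for $\mu<(K/c)^{1/(1-u)}$, so it is at most $K^{1/(1-u)}c^{-u/(1-u)}$. $\square$

### 4.2 Outcomes with high action value

We modify the example of Section 3 so that each route to success is open only to individuals in a suitable context. We choose contexts that the test can recognize as well as hypercontractivity permits.

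**Definition 1.** A **template** on $n$ states is a set $A$ of state vectors together with a set $Q$ of reading vectors. We write
$$r=\mathbb P(X\in A),\qquad q=\mathbb P(Z\in Q),\qquad J=\mathbb P(X\in A,\ Z\in Q),$$
and require $J>0$. The template **violates** $(u,v)$ if $J>q^ur^v$.

Taking Cartesian products of templates multiplies each of $r$, $q$ and $J$.

**Lemma 4.3 (Existence of templates).**

*(a) If a closed segment in $[0,\infty)\times[0,1]$ avoids $R$, then a single template violates both of its endpoints.*

*(b) For every $\gamma'>\gamma$, there are $\zeta>0$, $\gamma''\in[\gamma,\gamma')$ and templates on $n\to\infty$ states with*
$$r=e^{-\zeta n+o(n)},\qquad q=r^{1+\gamma''+o(1)},\qquad J/q\to1.$$

*For the symmetric test, $A$ can be taken increasing in both parts.*

*Proof.* (a) We first show that each point $(u,v)$ of the segment is violated by some template. If $u>1$, let $A$ be everything and take any $Q$ with $0<q<1$.

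Otherwise, choose $g,h$ for which (1) fails. Let $g_n=\prod_{i\le n}g(Z_i)$ and $h_n=\prod_{i\le n}h(X_i)$. Each takes $n^{O(1)}$ values. If no pair of superlevel sets violated $(u,v)$, then summing over the values and using Markov's inequality would give
$$\mathbb E[g_n^uh_n^v]\le\sum_{y,t}\big(y\,\mathbb P(g_n\ge y)\big)^u\big(t\,\mathbb P(h_n\ge t)\big)^v\le n^{O(1)}(\mathbb Eg_n)^u(\mathbb Eh_n)^v.$$
This is false for large $n$. For the symmetric test, we can complement both state and reading to arrange $h(1)\ge h(0)$, which makes $A$ increasing.

For each template, the function $\ln J-u\ln q-v\ln r$ is affine in $(u,v)$. Record its values at the two endpoints as a vector in $\mathbb R^2$. Suppose the convex cone generated by these vectors missed the open positive quadrant. By separation, some convex combination of the two coordinates would be nonpositive for every template. The corresponding point of the segment would then be violated by no template, a contradiction.

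So some nonnegative combination of the vectors is positive in both coordinates. We may take its coefficients rational, and then integral. The corresponding product of templates violates both endpoints. For the symmetric test the same argument applies within the class of increasing sets $A$, which is closed under products.

(b) Choose $\nu$ with $\zeta=D(\nu'\|P_{X_1})>0$ and $D(\nu\|P_{Z_1})=(1+\gamma'')\zeta$, where $\gamma\le\gamma''<\gamma'$. Let $Q$ be a type class whose type is within $O(1/n)$ of $\nu$.

If $\nu'(1)>1-p$, let $A$ be the set of vectors whose fraction of ones is at least $\nu'(1)-n^{-1/3}$. Otherwise require that fraction to be at most $\nu'(1)+n^{-1/3}$. For the symmetric test we can arrange the first case.

The method of types gives $q=e^{-(1+\gamma'')\zeta n+o(n)}$ and $r=e^{-\zeta n+o(n)}$. Given any reading vector in $Q$, the states are independent and their average has mean $\nu'(1)+O(1/n)$. Chebyshev's inequality gives $J/q\to1$. $\square$

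**Definition 2.** A **block outcome** has $k$ disjoint blocks, each with $n$ *context* states and $w$ *lever* states. A block is **complete** if its context lies in $A$ and all its levers equal $1$. The outcome is $1$ when at least $\ell$ blocks are complete.

Setting a lever to $1$ never harms the outcome. If $A$ is increasing, the outcome is monotone.

**Proposition 4.4 (Action value of block outcomes).**

*(a) Let $c=0$, $q\le1/2$, $w=1$, $k=\lfloor1/q\rfloor$ and $\bar r=\max(q,r)$. For some $\ell$,*
$$\tau(Y)\le C\sqrt{q\bar r},\qquad V_\infty\ge\frac{J}{C\sqrt{q\bar r}}.$$

*(b) Let $\ell=1$, and let $b$ be the probability that a block is complete. Suppose a rule, using only a block's own readings, flags it with probability $\varphi\le1/2$ and names one of its levers. Let $\pi$ be the probability, given a flag, that the block is incomplete and that setting this lever to $1$ completes it. Then*
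$$V_\infty\ge(1-e^{-k\varphi})\big(\pi(1-2kb)-c\big).$$

*(c) Let $0<c<\bar c$ and $\gamma'>\gamma$. There are $\zeta>0$ and, for all large $n$, block outcomes with*
$$k=e^{\zeta n+o(n)},\qquad\tau(Y)=O(1/k),\qquad\mathbb P(Y=0)\ge\tfrac12,\qquad V_\infty\ge k^{-\gamma'}.$$

*Proof.* (a) We use the standard fact that the largest point probability of a binomial variable $N$ is $\Theta((1+\operatorname{Var}N)^{-1/2})$.

Changing a given state affects $Y$ only if two independent events occur. First, the context of its block lies in $A$ before or after the change; this has probability at most $Cr$. Second, exactly $\ell-1$ other blocks are complete; this has probability at most $C/\sqrt{kr}$. So $\tau(Y)\le C\sqrt{qr}$ for every $\ell$.

Flag a block when its context readings lie in $Q$. If exactly one block is flagged, set its lever to $1$. An unflagged block is complete with some probability $r'\le r/(1-q)\le2r$. The value of this policy is
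$$kJp\,(1-q)^{k-1}\;\mathbb P\big(\mathrm{Bin}(k-1,r')=\ell-1\big).$$
Let $\ell-1$ be a mode of this binomial. Since $(1-q)^{k-1}\ge1/4$, the value is at least $J/(Cq\sqrt{1+r/q})$, which gives the claim.

(b) Act on the first flagged block. One exists with probability at least $1-e^{-k\varphi}$. Given its index, the blocks are independent, and each other block is complete with probability at most $b/(1-\varphi)\le2b$. The action therefore succeeds with probability at least $\pi(1-2kb)$. This proves the bound when its second factor is nonnegative; otherwise use $V_\infty\ge0$.

(c) Exchanging the two state labels if necessary, assume $\bar c=\mathbb P(X_1=0\mid Z_1=z_0)$. This exchange does not affect $\Phi$, $\Delta$ or $R$, and is unnecessary for the symmetric test.

Use the templates of Lemma 4.3(b), with $w=\ell=1$ and $k=\lfloor\varepsilon/r\rfloor$. Here $\varepsilon>0$ is fixed so that $\bar c(1-2\varepsilon)>c$. Then $\tau(Y)\le Cr$ and $\mathbb P(Y=1)\le kb\le\varepsilon<1/2$.

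Flag a block when its context readings lie in $Q$ and its lever reads $z_0$. We have $\pi=\bar cJ/q\to\bar c$ and $k\varphi=\Theta(q/r)=k^{-\gamma''+o(1)}$. Now apply (b). $\square$

### 4.3 Prediction and action for an unlimited budget

We can now say how much any collection of measurements can achieve when outcome prediction achieves little.

**Theorem 4.5 (Largest improvement over outcome prediction).** *Fix the test and the cost. As $\tau\to0$,*
$$\Phi(\tau)=\begin{cases}\tau^{\beta+o(1)}&\text{if }c=0,\\ \tau^{\gamma+o(1)}&\text{if }0<c<\bar c.\end{cases}$$
*For the symmetric test, monotone outcomes attain both rates.*

*Proof.* For the upper bounds, apply Proposition 4.2 to all states, with $\Lambda=\tau(Y)$. Fix a small $\varepsilon>0$. If $c=0$, use a maximizer defining $\beta$, so that $\theta=\beta$. If $c>0$, use (R2) to obtain a point with $v\le1/2\le u$ and $\theta\ge\gamma-\varepsilon$. Take $\delta=\tau^\varepsilon$ and $m\ge\theta/\varepsilon$. Since $\omega\le1$, we get $V_\infty=O(\tau^{\theta-\varepsilon})$, uniformly in $s$ and $Y$. Let $\varepsilon\to0$.

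For the lower bound with $c=0$, fix $\beta'\in(\beta,1)$. The segment from $(\frac{1+\beta'}2,\frac{1+\beta'}2)$ to $(1+\beta',0)$ avoids $R$. Lemma 4.3(a) gives a template with
$$J>(qr)^{(1+\beta')/2}\quad\text{and}\quad J>q^{1+\beta'}.$$
Since $J\le q$, we have $q<1$. Thus $t=\sqrt{q\bar r}$ satisfies $t<1$ and $J>t^{1+\beta'}$. Apply Proposition 4.4(a) to the $j$th power of this template. For large $j$ we obtain $\tau(Y)\le Ct^j$ and $V_\infty\ge t^{\beta'j}/C$. Taking the least $j$ with $Ct^j\le\tau$ gives $\Phi(\tau)=\Omega(\tau^{\beta'})$. Let $\beta'\downarrow\beta$.

For $c>0$, use Proposition 4.4(c), choosing $n$ so that $\tau(Y)\le\tau$ and $k=\tau^{-1-o(1)}$. Then let $\gamma'\downarrow\gamma$. $\square$

The improvement $V_\infty-V^{\rm act}(Y)$ has the same extremal rates. For $c=0$ this is because $\beta<1$. For $c>0$, the examples have $V^{\rm act}(Y)=0$ once $\tau<c/2$.

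Perfect tests allow action value $1-c$, while every fixed imperfect test forces the value to zero. The next theorem identifies the accuracy at which the change occurs.

**Theorem 4.6 (Critical error rate).** *Fix $\kappa>0$ and $c\in[0,1)$. Let $L=\ln(1/\tau)\to\infty$, and use the symmetric test with $\eta=\kappa\ln L/L$.*

- *If $\kappa<1/4$, then $\Phi(\tau)\to1-c$.*
- *If $\kappa>1/4$, then $\Phi(\tau)\to0$. For $c=0$, more precisely, $\Phi(\tau)=L^{-(4\kappa-1)^2/(16\kappa)+o(1)}$.*

*The lower bounds are attained by monotone outcomes with $\mathbb P(Y=1)\to0$.*

*Proof.* We begin with the upper bounds. Always $\Phi\le1-c$. Let $\kappa>1/4$. Costs only lower the value, so assume $c=0$.

Put $u=(4\kappa+1)/(8\kappa)\in(1/2,1)$, and define $v$ by $(1-u)(1-v)=\rho^2uv$. Then $v\to1-u<u$, and
$$u+v-1=(1-\rho^2)uv=(4+o(1))\,\eta\,u(1-u).$$
The constants in Lemma 4.1 and Proposition 4.2 do not depend on $\rho$. With $\delta=\eta^{1+\varepsilon}$ they give
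$$V_\infty\le L^{-4\kappa u(1-u)+(1+\varepsilon)(1-u)+o(1)}+C\eta^{\varepsilon m-1/2}.$$
For a sufficiently large fixed $m$, the last term is negligible. Since $(1-u)(4\kappa u-1)=(4\kappa-1)^2/(16\kappa)$, letting $\varepsilon\to0$ proves the bound.

For the lower bounds, let $\Psi$ be the standard normal upper tail. Fix $\lambda\in(0,1)$, define $t$ by $\Psi(t)=\tau$, and put $y=t+\lambda\ln L/t$. The usual tail asymptotics give
$$t^2=(2+o(1))L,\qquad\Psi(y)/\Psi(t)=(1+o(1))L^{-\lambda}.$$
Use the template
$$A=\Big\{n^{-1/2}\sum_i(2x_i-1)\ge t\Big\},\qquad Q=\Big\{n^{-1/2}\sum_i(2z_i-1)\ge y\Big\}.$$
For fixed $\tau$, the two normalized sums converge to standard Gaussians with correlation $\rho$. We can therefore choose $n=n(\tau)$ so large that
$$r=(1+o(1))\tau,\qquad q=(1+o(1))\Psi(y),\qquad J/q\ge(1-o(1))\Psi(d),$$
where
$$d=\frac{t-\rho y}{\sqrt{1-\rho^2}}=\frac{2\eta t^2-\rho\lambda\ln L}{t\sqrt{1-\rho^2}}=(4\kappa-\lambda+o(1))\sqrt{\frac{\ln L}{8\kappa}}.$$

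Take the block outcome with
$$\ell=1,\qquad w=\lfloor L/\ln^2L\rfloor,\qquad k=\lfloor1/(b\ln L)\rfloor,\quad\text{where }b=2^{-w}r.$$
An action on a lever helps with probability at most $b\le\tau$. An action on a context state helps with probability $O(n^{-1/2})$, which is at most $\tau$ once $n$ is large enough. So $\tau(Y)\le\tau$. Also $\mathbb P(Y=1)\le kb\to0$.

Flag a block when its context readings lie in $Q$ and exactly one lever reads $0$, and name that lever. Then $\varphi=w2^{-w}q$, so $k\varphi=L^{1-\lambda-o(1)}\to\infty$. Since $w\eta\to0$,
$$\pi=(1-\eta)^wJ/q\ge(1-o(1))\Psi(d).$$
Now apply Proposition 4.4(b). If $\kappa<1/4$, choose $\lambda\in(4\kappa,1)$. Then $\Psi(d)\to1$ and $V_\infty\to1-c$. If $\kappa>1/4$ and $c=0$, then $V_\infty\ge L^{-(4\kappa-\lambda)^2/(16\kappa)+o(1)}$, and we let $\lambda\uparrow1$. $\square$

### 4.4 Prediction and action for a measurement set

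In Section 3, no fixed budget captured a positive share of the available value. Under noise, a budget that does not depend on $s$ comes within any prescribed additive error.

**Theorem 4.7 (Largest loss from a measurement budget).** *Fix the test and the cost. As $B\to\infty$,*
$$\Delta(B)=\begin{cases}2^{-(\alpha+o(1))B}&\text{if }c=0,\\ 2^{-(\gamma+o(1))B}&\text{if }0<c<\bar c.\end{cases}$$
*For the symmetric test, monotone outcomes attain both rates.*

*Proof.* Write $\theta_*=\alpha$ if $c=0$ and $\theta_*=\gamma$ otherwise. We use Proposition 4.2 with $v\le1/2$. If $c=0$, a maximizer defining $\alpha$ gives $\theta=\theta_*$ and a fixed $\omega>0$. If $c>0$, then $\omega=1$, and (R2) allows $\theta$ arbitrarily close to $\theta_*$.

For the upper bound, keep the $2^{B-1}-1$ states with the largest $\xi_i$, and let $I$ contain the rest. Split an optimal policy into its actions on kept states and its actions on $I$. The values of the two parts add. The first part makes at most $2^B$ distinct choices, including doing nothing. Since $\xi_i\le C/(\delta2^B)$ on $I$,
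$$V_\infty-V_B=O\big(2^{-\theta B}\delta^{-\theta-\omega}+\delta^m\big).$$
Take $\delta=2^{-\varepsilon B}$ and $m\ge\theta/\varepsilon$. Then let $\varepsilon\to0$ and $\theta\to\theta_*$.

For the lower bound, fix $\varepsilon>0$. Put $g=\omega\varepsilon/(1+\varepsilon)$ and $\theta'=\theta_*+g/4$. We claim that there are block outcomes with
$$k=2^{(1+\varepsilon+o(1))B},\qquad V_\infty=\Omega(k^{-\theta'}).\tag{3}$$
For $c>0$, this is Proposition 4.4(c) with a suitable $n$. For $c=0$, the segment from $(\frac12+\theta',\frac12)$ to $(1+\theta',0)$ avoids $R$. Lemma 4.3(a) gives a template with $q<1$ and $J>q^{\theta'}\sqrt{q\bar r}$. Applying Proposition 4.4(a) to a suitable power of it gives (3).

Permuting the blocks preserves $Y$, so Lemma 4.1 gives $\xi_i\le C/(\delta k)$ for every state. A policy based on $B$ measurements acts on at most $2^B$ states. By Proposition 4.2,
$$V_B=O\Big((\delta k)^{-\theta}\big(2^B/(\delta k)\big)^\omega+\delta^m\Big).$$
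Here $(2^B/k)^\omega=k^{-g+o(1)}$. Choose $\theta\ge\theta_*-g/4$, define $\delta$ by $\delta^{\theta+\omega}=k^{-g/4}$, and take $m$ to be a large constant. Then $V_B\le k^{-\theta_*-g/2+o(1)}=o(k^{-\theta'})$.

By (3), $\Delta(B)\ge2^{-((1+\varepsilon)\theta'+o(1))B}$. Let $\varepsilon\to0$. $\square$

Theorem 4.3 of Liu et al. (2023) improves a measurement set by replacing $Y$ with another exact measurement. This can fail badly when the replacement must be computed from readings.

**Proposition 4.8 (The outcome can be irreplaceable).** *Fix a test and a cost $0\le c<\bar c$. There are outcomes with $V^{\rm act}(Y)\to0$ and $V_\infty\to0$ for which a planner who sees both $Y$ and $Z$ obtains value at least $(\bar c-c)/2-o(1)$.*

*Proof.* Use the blocks and the flagging rule from the proof of Proposition 4.4(c), but take $2k$ blocks with $k=\lceil q^{-2}\rceil$. Let $Y$ be the parity of the number of complete blocks. Then $\tau(Y)\le Cr\to0$, so $V^{\rm act}(Y)\to0$. Theorem 4.5 gives $V_\infty\to0$.

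When $Y=0$, act on the first flagged block among the first $k$. Such a block exists with probability tending to $1$, and the action changes it from incomplete to complete with probability tending to $\bar c$. The parity contributed by the last $k$ blocks is independent of the first $k$. It tends to uniform, because $r\to0$ and $kr\to\infty$. Hence $Y=0$ has conditional probability $1/2+o(1)$ given all states and readings of the first $k$ blocks. The value tends to $(\bar c-c)/2$. $\square$

For monotone outcomes and free actions, the planner loses nothing by only raising states and always acting as though $Y=0$. In that case the upper bounds of Theorems 4.5–4.7 remain valid even if $Y$ is revealed for free.

## 5 Further Related Work

**Prediction and targeting.** The model, the action value and pivotal measurements are due to Liu et al. (2023). Liu et al. (2025) survey the wider gap between prediction and intervention. Perdomo (2023) compares better prediction with wider access to an intervention, and Opocher (2026) compares better measurement of a latent trait with larger samples. We are not aware of earlier bounds on $\Phi$ or $\Delta$ that hold uniformly over outcome functions and numbers of states.

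**Agreement from correlated sources.** The closest mathematical precedent is Bogdanov and Mossel (2011). They show that two parties holding $\eta$-noisy copies of a string agree on $j$ uniform bits with probability at most $2^{-j\eta/(1-\eta)}$, and that this exponent is attained. We borrow their use of hypercontractivity on each cell of a partition, and their Gaussian analysis of Hamming balls.

Agreement bounds address the case in which only one state is pivotal at a time. Here there may be arbitrarily many, and the planner needs to find just one. Proposition 4.8 shows that finding one can succeed with constant probability, so our bounds must also use the signs of the effects. Lemma 4.1 does this. The relation between $R$ and exponentially small sets, which underlies Lemma 4.3, is classical (Ahlswede and Gács, 1976; Yu, Anantharam and Chen, 2021).

**Influences and noise.** Applying hypercontractivity to discrete derivatives goes back to Kahn, Kalai and Linial (1988). Our bound on $\sum_i\xi_i$ is a variant of the standard bound on total noisy influence (O'Donnell, 2014). Benjamini, Kalai and Schramm (1999), and quantitatively Keller and Kindler (2013), show that an outcome with a small sum of squared influences cannot be predicted from noisy states. Theorem 4.5 assumes only that each influence is small. It therefore also covers outcomes, such as majority, that remain predictable.

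## 6 Conclusion

With exact access to latent states, measurements can help nearly everyone in a population where outcome prediction helps almost no one. With independent states and any fixed imperfect test, their action value is at most a power of the fraction helped by the best single action. We determined that power, the optimal return on a measurement budget and, for the symmetric test, the accuracy needed to preserve the full advantage.

The results are asymptotic. They leave open the subpolynomial factors and the behavior at $\kappa=1/4$. Some restriction on dependence is necessary: if every state in Section 3 has many separately tested duplicates, the planner can remove the noise. It would be useful to know how much dependence among latent states is needed before pivotal measurements become robust.
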